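\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\HS}{\mathscr{H}}
\newcommand{\kf}{\mathfrak{f}}
\newcommand{\kg}{\mathfrak{g}}
\newcommand{\kh}{\mathfrak{h}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\pf}{\partial^{\mathrm{f}}}
\newcommand{\ps}{\partial^{\mathrm{s}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{A short proof of the representer theorem for nonlinear port-Hamiltonian systems}
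\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods make it possible to fit a port-Hamiltonian model to data without fixing a finite parametrization in advance. The resulting problem is infinite-dimensional and nonconvex, but Shali and van Waarde recently showed that it has a minimizer described by finitely many kernel coefficients. In this paper, we give a short, self-contained proof of their representer theorem. In orthonormal coordinates adapted to the data, the problem becomes the minimization of a coercive polynomial over a closed cone. The proof needs no auxiliary lemmas, assumes only that the cost is defined, and shows that every minimizer has the asserted form. We also shorten the convergence proof for the accompanying algorithm, by means of an identity that bounds its Lagrange multipliers.
\end{abstract}

\section{Introduction}

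A port-Hamiltonian model describes a physical system through its stored energy, its internal losses and the power that crosses its ports \cite{schaft2014}. When a model is estimated from data, imposing this structure guarantees an energy balance regardless of the quality of the fit. Shali and van Waarde \cite{shali2026} do so by regularized least squares over reproducing kernel Hilbert spaces (RKHSs) and a cone of nonnegative operators. Their main result is a representer theorem: the problem has a minimizer that is a finite kernel expansion with a nonnegative coefficient matrix. The purpose of this paper is to prove that theorem more simply.

Representer theorems go back to \cite{kimeldorf1971}, see also \cite{scholkopf2001}. They rest on the principle that the part of a model which the data cannot see only adds to its norm. Vector-valued maps are treated in \cite{micchelli2005}, derivative data in \cite{zhou2008}, and Hamiltonian vector fields in \cite{hu2024}. Sum-of-squares models are covered by \cite{marteau2020} for scalar functions, by \cite{muzellec2022} for symmetric matrices, and by \cite{shali2024} for operators that need not be self-adjoint.

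The proof in \cite{shali2026}, which is the only one that we know of, combines several of these results. It uses a separate projection lemma for each of the three unknowns \cite[Lemmas~A.2, A.5, A.9]{shali2026}. The second lemma depends on a derivative reproducing property, which is proved by weak compactness \cite[Proposition~A.4]{shali2026}. The third depends on the ideal property of Hilbert--Schmidt operators and on a characterization of the projected cone \cite[Lemmas~2, 3]{shali2024}. A minimizer is then obtained from an auxiliary problem on a bounded set and a case distinction.

Here, we choose coordinates first. Once the features of the data are orthonormalized, the misfit involves only finitely many coordinates, while the regularizer is a weighted sum of the squares of all of them. Deleting the other coordinates is allowed because a principal submatrix of a nonnegative matrix is nonnegative. This single step treats the three unknowns together and gives both the existence and the form of the minimizers. The derivatives of the kernel arise from the adjoint of a sampling operator, so they belong to the RKHS automatically.

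The tools themselves are known, and we rely on the classical principle recalled above. Orthonormal coordinates appear as the empirical feature map in \cite[Section~3.1]{marteau2020}, where they are introduced after the representer theorem, and in \cite[Lemma~2]{shali2024}, where they serve to factor a projection. Uniform boundedness is applied to difference quotients of kernels in \cite{guella2022}. Our contribution is to show that starting from these two devices makes the intermediate results unnecessary.

A second result of \cite{shali2026} is the convergence of a convex-concave algorithm, adapted from \cite{dinh2012}, for the reduced problem. Its proof uses four lemmas, which lead to the uniform continuity of the iteration map, and then a theorem of Meyer \cite{meyer1976}. We observe instead that the slack variables determine the traces of the Lagrange multipliers. The multipliers are therefore bounded, and one can pass to the limit in the optimality conditions, as is customary in sequential convex programming.

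Section~\ref{sec:notation} fixes notation and states the textbook facts that we use, and Section~\ref{sec:problem} recalls the identification problem. The representer theorem is proved in Section~\ref{sec:representer} and the convergence theorem in Section~\ref{sec:algorithm}. A small example and closing comments follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}. The appendix verifies that smooth kernels satisfy our standing assumption.

\section{Notation and preliminaries}\label{sec:notation}

Our notation is close to that of \cite{shali2026}. We write $[N]=\{1,\dots,N\}$, $e_j$ for the standard basis vectors, and $\col(z_i)$ for the vertical stack of $z_1,\dots,z_N$. The symbol $\partial$ stands for the gradient of a scalar map and for the derivative of a matrix-valued map. For a function of two variables, $\pf$ and $\ps$ are the gradients in the first and second variable. Matrices carry the Frobenius inner product, and inequalities between symmetric matrices refer to the semidefinite order.

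\subsection{Hilbert spaces}

All Hilbert spaces are real. A bounded operator $Q$ on $\calW$ is \emph{nonnegative} if $\inner{Qw}{w}\geq0$ for all $w$. Self-adjointness is not required. Since $\inner{T^*QTw}{w}=\inner{QTw}{Tw}$, every \emph{congruence} $Q\mapsto T^*QT$ by a bounded operator preserves nonnegativity. The Hilbert--Schmidt norm is given by
\begin{equation*}
\norm{Q}_\HS^2=\sum_{k,l}\inner{Qw_l}{w_k}^2
\end{equation*}
for any orthonormal basis $(w_k)$, and $\HS(\calW)_+$ is the set of nonnegative operators for which it is finite. The \emph{columns} of a linear map $U:\bbR^r\to\calW$ are the vectors $Ue_1,\dots,Ue_r$.

An RKHS $\calG$ with kernel $\kg$ is a Hilbert space of maps $G:\bbR^n\to\bbR^q$ in which $\kg(\cdot,x)v\in\calG$ and
\begin{equation}\label{eq:reproducing}
\inner{G}{\kg(\cdot,x)v}=v^\top G(x)
\end{equation}
for all $G$, $x$ and $v$. In particular, point evaluations are bounded and $\kg(x,y)=\kg(y,x)^\top$. We use the Banach--Steinhaus theorem in the following form: the pointwise limit of a sequence of bounded linear functionals on a Hilbert space is bounded \cite[Section~III.14]{conway2007}.

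\subsection{Matrix-valued maps and convexity}\label{sec:kkt}

This subsection is needed only in Section~\ref{sec:algorithm}. A map $D$ from a Euclidean space to the symmetric matrices is \emph{psd-convex} if $z^\top D(\cdot)z$ is convex for each $z$. Let $f$ be convex, let $D_0,\dots,D_N$ be psd-convex, and let all these maps be differentiable. Suppose that some point makes every $D_i$ negative definite. The Karush--Kuhn--Tucker theorem \cite[Section~5.9]{boyd2004} states that, if $\theta$ minimizes $f$ subject to $D_i\leq0$ for all $i$, then there are symmetric matrices $\Lambda_i\geq0$ with
\begin{equation}\label{eq:kkt}
\partial f(\theta)+\sum_{i=0}^N\partial D_i(\theta)^*\Lambda_i=0,\quad
\tr(D_i(\theta)\Lambda_i)=0.
\end{equation}

\section{Problem formulation}\label{sec:problem}

Following \cite{shali2026}, we write a port-Hamiltonian system with state $x\in\bbR^n$ and scalar input $u$ as
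\begin{equation*}
\dot x=-F(x)\partial H(x)+G(x)u,\qquad y=G(x)^\top\partial H(x).
\end{equation*}
The matrix $F(x)$ is nonnegative. Its symmetric part accounts for dissipation and its skew-symmetric part for interconnection. Given data $(x_i,\dot x_i,u_i)$, $i\in[N]$, the misfit of a model is
\begin{equation*}
L(F,H,G)=\sum_{i=1}^N\norm{\dot x_i+F(x_i)\partial H(x_i)-G(x_i)u_i}^2.
\end{equation*}

The Hamiltonian $H:\bbR^n\to\bbR$ is sought in an RKHS $\calH$ with kernel $\kh$, and the input map $G:\bbR^n\to\bbR^n$ in an RKHS $\calG$ with kernel $\kg$. For $F$, one fixes a Hilbert space $\calW$ and linear maps $\phi(x):\bbR^n\to\calW$, with kernel $\kf(x,y)=\phi(x)^*\phi(y)$, and takes $F=\phi(\cdot)^*Q\phi(\cdot)$ with $Q\in\HS(\calW)_+$. For $\alpha,\beta,\gamma>0$, the cost is
\begin{equation*}
V(Q,H,G)=L(F,H,G)+\alpha\norm{Q}_\HS^2+\beta\norm{H}^2+\gamma\norm{G}^2,
\end{equation*}
and the identification problem is
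\begin{equation}\label{eq:problem}
\begin{aligned}
\min\quad&V(Q,H,G)\\
\text{s.t.}\quad&(Q,H,G)\in\HS(\calW)_+\times\calH\times\calG.
\end{aligned}
\end{equation}

Our only standing assumption is that the cost is defined, i.e., that every $H\in\calH$ has partial derivatives at the points $x_i$. This includes the twice continuously differentiable kernels of \cite[Proposition~A.4]{shali2026}, see the appendix.

\section{Representer theorem}\label{sec:representer}

In this section, we prove \cite[Theorem~1]{shali2026}, with the addition that its conclusion holds for every minimizer. We then deduce the finite-dimensional form of \eqref{eq:problem}.

\begin{theorem}\label{thm:representer}
The minimum in \eqref{eq:problem} is attained, and every minimizer can be written as
\begin{equation}\label{eq:form}
\begin{gathered}
Q=\sum_{i,j=1}^N\phi(x_i)M_{ij}\phi(x_j)^*,\\
H=\sum_{i=1}^N\ps\kh(\cdot,x_i)^\top c_i,\qquad
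G=\sum_{i=1}^N\kg(\cdot,x_i)v_i,
\end{gathered}
\end{equation}
with $c_i,v_i\in\bbR^n$ and a nonnegative block matrix $M=[M_{ij}]\in\bbR^{nN\times nN}$. The corresponding map $F=\phi(\cdot)^*Q\phi(\cdot)$ is
\begin{equation}\label{eq:formF}
F=\sum_{i,j=1}^N\kf(\cdot,x_i)M_{ij}\kf(\cdot,x_j)^\top.
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Sampling.} Define linear maps from $\calW$, $\calH$ and $\calG$ to $\bbR^{nN}$ by
\begin{gather*}
S_\kf w=\col(\phi(x_i)^*w),\\
S_\kh H=\col(\partial H(x_i)),\qquad S_\kg G=\col(G(x_i)).
\end{gather*}
The maps $S_\kf$ and $S_\kg$ are bounded. So is $S_\kh$, by Banach--Steinhaus, since its entries are the limits as $k\to\infty$ of the bounded functionals $H\mapsto k(H(x_i+e_j/k)-H(x_i))$. For $c=\col(c_i)$, property \eqref{eq:reproducing} and the symmetry of $\kh$ give
\begin{equation*}
(S_\kh^*c)(x)=c^\top S_\kh\kh(\cdot,x)=\sum_{i=1}^N\ps\kh(x,x_i)^\top c_i.
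\end{equation*}
Also, $S_\kf^*v=\sum_i\phi(x_i)v_i$ and $S_\kg^*v=\sum_i\kg(\cdot,x_i)v_i$. Thus \eqref{eq:form} says that
\begin{equation}\label{eq:short}
(Q,H,G)=(S_\kf^*MS_\kf,\ S_\kh^*c,\ S_\kg^*v).
\end{equation}
The misfit is a nonnegative polynomial in the \emph{samples} $(S_\kf QS_\kf^*,S_\kh H,S_\kg G)$, because $F(x_i)$ is the $i$-th diagonal block of $S_\kf QS_\kf^*$.

\emph{Coordinates.} For each of the three maps $S$, the Gram--Schmidt process gives a matrix $T$ such that the columns of $U=S^*T$ form an orthonormal basis of $\im S^*$ (empty if $S=0$). Then $UU^*S^*=S^*$ and $SUU^*=S$. For a square matrix $K$ and vectors $a$, $b$ of matching sizes, set
\begin{align*}
\calE(K,a,b)&=(U_\kf KU_\kf^*,\ U_\kh a,\ U_\kg b),\\
\calR(Q,H,G)&=(U_\kf^*QU_\kf,\ U_\kh^*H,\ U_\kg^*G).
\end{align*}
Complete the three bases to orthonormal bases of $\calW$, $\calH$ and $\calG$. In these coordinates, $\calE$ pads its argument with zeros, while $\calR$ keeps the leading block of $Q$ and the leading entries of $H$ and $G$. Both act on the first component by congruence, so they preserve its nonnegativity. Moreover, $\calE(K,a,b)$ has the form \eqref{eq:short} with
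\begin{equation}\label{eq:coefficients}
M=T_\kf KT_\kf^\top,\qquad c=T_\kh a,\qquad v=T_\kg b,
\end{equation}
and this $M$ is nonnegative whenever $K$ is.

\emph{Minimization.} The function $V\circ\calE$ is a polynomial and is at least $\alpha\norm{K}^2+\beta\norm{a}^2+\gamma\norm{b}^2$. It therefore attains its minimum over the closed cone $\{K+K^\top\geq0\}$ at some point $\xi$. Now let $z=(Q,H,G)$ be feasible. Since $SUU^*=S$ and $UU^*S^*=S^*$, the triples $z$ and $\calE\calR z$ have the same samples, hence the same misfit. The regularizer is a positively weighted sum of the squares of the coordinates, and $\calE\calR$ only sets some of them to zero. Hence
\begin{equation*}
V(z)\geq V(\calE\calR z)\geq V(\calE\xi),
\end{equation*}
where the first inequality is strict unless $z=\calE\calR z$. It follows that $\calE\xi$ is a minimizer, and that every minimizer $z$ equals $\calE\calR z$ and so has the required form by \eqref{eq:coefficients}. Multiplying $Q$ in \eqref{eq:form} by $\phi(x)^*$ on the left and $\phi(x)$ on the right gives \eqref{eq:formF}.
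\end{IEEEproof}

To express the problem in the coefficients, we introduce the Gram matrices
\begin{equation*}
\bF=S_\kf S_\kf^*,\qquad\bH=S_\kh S_\kh^*,\qquad\bG=S_\kg S_\kg^*.
\end{equation*}
Their $(i,j)$ blocks are $\kf(x_i,x_j)$, $[\pf_k\ps_l\kh(x_i,x_j)]_{k,l}$ and $\kg(x_i,x_j)$. We write $\bF_i$, $\bH_i$ and $\bG_i$ for their $i$-th block rows, and set
\begin{align*}
r_i(M,c,v)&=\dot x_i+\bF_iM\bF_i^\top\bH_ic-u_i\bG_iv,\\
q(M,c,v)&=\alpha\tr(\bF M\bF M^\top)+\beta c^\top\bH c+\gamma v^\top\bG v.
\end{align*}
We then recover \cite[Corollary~2]{shali2026}.

\begin{corollary}
The minimizers of \eqref{eq:problem} are the triples \eqref{eq:form} whose coefficients solve
\begin{equation}\label{eq:finite}
\begin{aligned}
\min\quad&\sum_{i=1}^N\norm{r_i(M,c,v)}^2+q(M,c,v)\\
\text{s.t.}\quad&M+M^\top\geq0.
\end{aligned}
\end{equation}
\end{corollary}

\begin{IEEEproof}
If $M$ is nonnegative, then \eqref{eq:short} is feasible, with samples $(\bF M\bF,\bH c,\bG v)$. Furthermore, $\norm{H}^2=c^\top\bH c$, $\norm{G}^2=v^\top\bG v$ and, by cyclicity of the trace for finite-rank operators,
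\begin{equation*}
\norm{Q}_\HS^2=\tr(S_\kf^*M\bF M^\top S_\kf)=\tr(\bF M\bF M^\top).
\end{equation*}
The two costs thus agree, and Theorem~\ref{thm:representer} applies.
\end{IEEEproof}

\begin{remark}
The proof of Theorem~\ref{thm:representer} works for any misfit that is a nonnegative continuous function of the samples. Output data are therefore covered, through the term $\sum_i(y_i-G(x_i)^\top\partial H(x_i))^2$. With several inputs, each column of the input map is treated like $G$.
\end{remark}

\section{Optimization algorithm}\label{sec:algorithm}

We turn to the algorithm that is proposed in \cite{shali2026} for the nonconvex problem \eqref{eq:finite}. The first two subsections recall it, and the third contains the convergence proof.

\subsection{Problem reformulation}

Introduce slack variables $p\in\bbR^N$, write $\theta=(p,M,c,v)$, and let $f(\theta)=p^\top p+q(M,c,v)$. For $i\in[N]$, consider the following matrices of order $n+1$, which depend on $\theta$:
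\begin{gather*}
X_i=\begin{bmatrix}\bF_iM^\top\bF_i^\top&0\\0&0\end{bmatrix},\qquad
Y_i=\begin{bmatrix}0&\bH_ic\\0&0\end{bmatrix},\\
Z_i=\begin{bmatrix}0&\dot x_i-u_i\bG_iv\\(\dot x_i-u_i\bG_iv)^\top&0\end{bmatrix}.
\end{gather*}
Set $W_i=X_i^\top X_i+Y_i^\top Y_i$ and
\begin{equation*}
A_i=W_i+Z_i+p_iI,\qquad B_i=(X_i-Y_i)^\top(X_i-Y_i).
\end{equation*}
The difference
\begin{equation*}
A_i-B_i=\begin{bmatrix}p_iI&r_i\\r_i^\top&p_i\end{bmatrix}
\end{equation*}
is positive semidefinite exactly when $\norm{r_i}\leq p_i$. With $A_0=M+M^\top$ and $B_0=W_0=0$, problem \eqref{eq:finite} becomes
\begin{equation}\label{eq:dc}
\min\ f(\theta)\quad\text{s.t.}\quad B_i(\theta)-A_i(\theta)\leq0,\ \ 0\leq i\leq N.
\end{equation}
As in \cite{shali2026}, a feasible $\theta$ is called \emph{stationary} if \eqref{eq:kkt} holds with $D_i=B_i-A_i$ and some $\Lambda_i\geq0$.

\subsection{Iterative algorithm}

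At the iterate $\theta^k$, the algorithm linearizes each $A_i$, which yields the psd-convex maps
\begin{align}
D_i^k(\theta)&=B_i(\theta)-A_i(\theta^k)-\partial A_i(\theta^k)(\theta-\theta^k)\notag\\
&=B_i(\theta)-A_i(\theta)+W_i(\theta-\theta^k).\label{eq:gap}
\end{align}
The second equality holds because $W_i$ is the quadratic part of $A_i$. The new iterate $\theta^{k+1}$ is the solution of
\begin{equation}\label{eq:sub}
\min\ f(\theta)\quad\text{s.t.}\quad D_i^k(\theta)\leq0,\ \ 0\leq i\leq N.
\end{equation}
These constraints hold strictly for $M=I$, $c=v=0$ and large $p_i$. If the Gram matrices are invertible, then $f$ is a positive definite quadratic form, as $\tr(\bF M\bF M^\top)=\norm{\bF^{1/2}M\bF^{1/2}}^2$. In that case, \eqref{eq:sub} has exactly one solution for every $\theta^k$.

\subsection{Convergence analysis}

The next statement is \cite[Theorem~7]{shali2026}. In its proof, the descent inequality is that of \cite{dinh2012}, and the argument for connectedness is due to Ostrowski \cite{ostrowski1966}. The simplification comes from \eqref{eq:trace}, an analogue of the familiar normalization of multipliers in eigenvalue minimization.

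\begin{theorem}
Let $\bF$, $\bH$ and $\bG$ be invertible, and let $\theta^0$ be arbitrary. The accumulation points of $(\theta^k)$ form a nonempty, compact and connected set $\Omega$ of stationary points of \eqref{eq:dc}, and the distance from $\theta^k$ to $\Omega$ tends to zero. In particular, the iterates approach either one stationary point or a continuum of them.
\end{theorem}

\begin{IEEEproof}
Let $k\geq1$. By \eqref{eq:gap} and $W_i\geq0$, the point $\theta^k$ is feasible for \eqref{eq:dc}, hence also for \eqref{eq:sub}. Optimality of $\theta^{k+1}$ gives $\inner{\partial f(\theta^{k+1})}{\theta^k-\theta^{k+1}}\geq0$, which for the quadratic form $f$ means that
\begin{equation*}
f(\theta^k)-f(\theta^{k+1})\geq f(\theta^k-\theta^{k+1}).
\end{equation*}
Summing over $k$ shows that $(\theta^k)$ is bounded and that $\theta^{k+1}-\theta^k\to0$. By boundedness, $\Omega$ is nonempty and compact, and its distance to $\theta^k$ tends to zero.

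By Section~\ref{sec:kkt}, there are multipliers $\Lambda_i^k\geq0$ with $\tr(D_i^k(\theta^{k+1})\Lambda_i^k)=0$ and
\begin{equation}\label{eq:kktk}
\partial f(\theta^{k+1})+\sum_{i=0}^N\big(\partial B_i(\theta^{k+1})-\partial A_i(\theta^k)\big)^*\Lambda_i^k=0.
\end{equation}
The variable $p_i$ occurs only as $p_i^2$ in $f$ and as $p_iI$ in $A_i$, so the $p_i$-component of \eqref{eq:kktk} reads
\begin{equation}\label{eq:trace}
\tr\Lambda_i^k=2p_i^{k+1},\qquad i\in[N].
\end{equation}
The positive semidefinite matrices $\Lambda_1^k,\dots,\Lambda_N^k$ are thus bounded in $k$. So is $\Lambda_0^k$, since the term $i=0$ of \eqref{eq:kktk} is $(0,-2\Lambda_0^k,0,0)$ and all other terms are bounded. Given $\theta\in\Omega$, take a subsequence along which $\theta^k\to\theta$ and the multipliers converge. Along it, $\theta^{k+1}\to\theta$ and $D_i^k(\theta^{k+1})\to B_i(\theta)-A_i(\theta)$. Passing to the limit in the constraints, in the trace conditions and in \eqref{eq:kktk} shows that $\theta$ is stationary.

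Finally, suppose that $\Omega$ is the union of two nonempty compact sets at distance $3\delta>0$. The iterates visit the open $\delta$-neighborhood of each set infinitely often, and their steps are eventually shorter than $\delta$. Infinitely many iterates then lie in neither neighborhood. These have an accumulation point outside $\Omega$, a contradiction.
\end{IEEEproof}

\section{Illustrative example}\label{sec:example}

We carry out the proof of Theorem~\ref{thm:representer} in the smallest case. Let $n=N=1$, $x_1=u_1=0$, $\dot x_1=-1$ and $\alpha=\beta<1$, and let all three kernels equal $e^{-(x-y)^2/2}$. Each Gram matrix is $1$, so we may take each $T$ to be $1$. The polynomial $V\circ\calE$ is
\begin{multline*}
(Ka-1)^2+\alpha K^2+\alpha a^2+\gamma b^2\\
=(Ka-1+\alpha)^2+\alpha(K-a)^2+\gamma b^2+2\alpha-\alpha^2.
\end{multline*}
On the cone $K\geq0$, it is minimal only at $K=a=\sqrt{1-\alpha}$ and $b=0$. Problem \eqref{eq:problem} therefore has a unique minimizer, for which $G=0$ and
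\begin{equation*}
F(x)=\sqrt{1-\alpha}\,e^{-x^2},\qquad H(x)=\sqrt{1-\alpha}\,xe^{-x^2/2}.
\end{equation*}

\section{Conclusion}\label{sec:conclusion}

We proved the representer theorem of \cite{shali2026} by truncating coordinates in orthonormal bases adapted to the data. The argument needs no condition on the kernels beyond the existence of the cost, and it describes all minimizers. We also proved the convergence of the associated algorithm without studying its iteration map. As in \cite{shali2026}, the latter result guarantees stationarity only, and the computation of a global minimizer is not addressed.

\appendix[Smooth kernels]

We check that the standing assumption of Section~\ref{sec:problem} holds if $\kh$ is twice continuously differentiable. This is known \cite[Corollary~4.36]{steinwart2008}, and the argument below is the Lo\`eve criterion as used in \cite{elboukkouri2026}. Fix $x\in\bbR^n$ and $j\in[n]$, and let $h_t=(\kh(\cdot,x+te_j)-\kh(\cdot,x))/t$ for $t\neq0$. By \eqref{eq:reproducing} and the fundamental theorem of calculus,
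\begin{equation*}
\inner{h_s}{h_t}=\int_0^1\!\!\int_0^1\pf_j\ps_j\kh(x+\sigma se_j,x+\tau te_j)\,\mathrm{d}\sigma\,\mathrm{d}\tau.
\end{equation*}
This has a limit as $(s,t)\to0$, so expanding the square gives $\norm{h_s-h_t}^2\to0$. Hence $h_t$ converges in $\calH$ as $t\to0$, and the difference quotient $(H(x+te_j)-H(x))/t=\inner{H}{h_t}$ converges for every $H\in\calH$.

\end{document}
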